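\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\smin}{\sigma_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption*}{Assumption}

\title{Occam's Razor on Quotient Parameter Spaces:\\
Depth-induced Circuit Priors in Standard Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with random weights defines a prior on predictors. The volume
hypothesis asserts that this prior favors simple predictors so strongly that a
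random network which fits the data already generalizes. Its validity for networks
that are both wide and deep is an open problem.

We prove the hypothesis for tanh networks with standard Gaussian weights and
Boolean inputs. If a function has a Boolean circuit of size $s$, then a random
network of any width $k\ge Cs$ and any depth $d\ge Csk\log^2k$ computes it with
probability at least $\exp(-s^C\log^2k)$. A random interpolating network therefore
learns every polynomial-size circuit under every input distribution. The sample
complexity is polylogarithmic in the width and independent of the depth.

The proof measures volume on a quotient. Rotations of the hidden layers preserve
the prior and the linearized network. Modulo these rotations, a long run of wide
layers can be made to act as one narrow layer at a KL cost logarithmic in the
width. The cubic term of the activation breaks the symmetry and supplies the gates.
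\end{abstract}

\section{Introduction}

An overparameterized network can fit a training sample in many ways, and these
solutions may disagree widely on new inputs. Let $\mathcal X$ be the input space,
let $W$ denote the weights, and let $f_W:\mathcal X\to\{\pm1\}$ be the classifier
that they define. Drawing $W$ from the initialization law $\PP$ gives each predictor
$f$ a volume $\PP(f_W=f)$, the total mass of its parameterizations. Experiments
suggest that simple predictors have large volume~\cite{valle,mingard}. They also
suggest that \emph{Guess and Check}, which redraws $W$ until the sample is fitted,
can generalize~\cite{chiang}. This explanation of generalization is called the
volume hypothesis. The evidence on it is conflicting~\cite{peleg}, and Alexander
et al.~\cite{alexander} single out its validity for wide and deep networks as an
open question.

PAC--Bayesian theory turns the question into a lower bound on volume. Guess and
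Check learns $f$ to error $\varepsilon$ from about
$\varepsilon^{-1}\log(1/\PP(f_W=f))$ examples~\cite{mcallester,buzaglo}. Does every
simple function retain a large volume when the network is far larger than needed to
compute it? The usual argument copies a small teacher into the network and silences
the other neurons. Its cost grows with the number of neurons that must be
controlled, so it loses its force as the network grows.

Our starting point is an observation of Aladrah and Anselmi~\cite{aa}. A divergence
between laws on parameters is the sum of a divergence on the quotient by a symmetry
and a divergence inside the orbits, and only the first needs to be paid. As an
example, pass a unit vector $h$ through a $k\times k$ matrix $W$ with independent
$\mathcal N(0,1/k)$ entries. Prescribing the direction of $Wh$ costs order $k$ nats.
The law of the next linear layer is rotation invariant, however, so only the length
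of $Wh$ matters. Stretching that length by a factor $1+1/k$ costs order $1/k$ nats.
Over $k\log k$ layers, the signal can thus be amplified by a power of $k$ at a total
cost of order $\log k$.

Our first contribution extends this calculation to a subspace. With probability at
least $k^{-O(N^3)}$, a run of $O(k\log k)$ Gaussian layers transmits $N$ directions
with a prescribed gain and suppresses all others. We steer only an $N\times N$ Gram
matrix, and no neuron is given a role.

A narrow linear channel cannot compute a nonlinear function. Our second contribution
is to use the failure of the symmetry. The cubic term of tanh does not commute with
rotations, and it writes all cubic monomials of the signal into new directions. We
show that a later channel can select any combination of these monomials. Repeating
this step evaluates an arbitrary circuit.

The resulting bound separates the roles of width and depth. For a function with a
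circuit of size $s$,
\[
\log\frac1{\PP(f_W=f)}\le s^C\log^2k
\qquad\text{whenever}\qquad k\ge Cs,\quad d\ge Csk\log^2k .
\]
Surplus width costs a squared logarithm, and surplus depth costs nothing. The prior
is the ordinary initialization law and contains no information about $f$.

\subsection{Related Work}

Valle-P\'erez, Camargo and Louis~\cite{valle} proposed that the parameter--function
map favors functions of low descriptive complexity. Mingard et al.~\cite{mingard}
studied this proposal for Gaussian tanh networks on Boolean inputs. Their evidence
for deep networks is experimental. For very wide networks, De Palma, Kiani and
Lloyd~\cite{depalma} established a bias toward functions of low sensitivity. That
notion excludes simple functions such as parity. We prove a lower bound for every
function in terms of its circuit size.

The closest generalization results concern narrow teachers. Buzaglo et
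al.~\cite{buzaglo} treat quantized networks, and continuous two-layer networks under
a margin condition. Yoshida, Ishikawa and Imaizumi~\cite{yoshida} treat exact
interpolation with analytic activations. For nonlinear networks, both bounds grow at
least linearly with the width of the student. Madhow and Wang~\cite{madhow} lift a
small ReLU network into a wider and deeper one whose weights are uniform in a box.
Vaintrob and H\"anni~\cite{vaintrob} study robustness to width under mean-field
scaling, which is a different prior. To our knowledge, no earlier bound for general
teachers under the standard Gaussian prior is polylogarithmic in the width and
uniform in the depth.

For matrix factorization, Alexander et al.~\cite{alexander} prove that Guess and
Check fails as the width grows at fixed depth, for odd activations including tanh.
They prove that it succeeds as the depth grows when the activation is linear and the
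target has rank one. More generally, the ratio of depth to width is known to control
the departure of random networks from Gaussian
processes~\cite{haninnica,linicaroy,haninzlokapa}. We use rare events in the regime
where this ratio is large.

Several ingredients are borrowed. The quotient viewpoint is that of~\cite{aa},
although our group preserves only the linearized predictor. The triangular
decomposition of Gaussian products goes back to Newman~\cite{newman}. Multiplication
through a Taylor term of the activation appears in~\cite{lin}, and restoring the
signal between noisy gates is von Neumann's idea~\cite{vonneumann}.

\section{Prior mass on quotient parameter space}

Let $D\ge2$ and $\mathcal X=\{x\in\{\pm1\}^D:x_1=1\}$. The constant coordinate gives
the first layer a bias. The size of a Boolean circuit is $D$ plus its number of NOT
gates and two-input AND and OR gates.

\begin{assumption*}[Standard Gaussian network]
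The network has $d$ hidden layers of width $k$ and computes
\[
h_0=x,\qquad h_l=\tanh(W_lh_{l-1})\quad(1\le l\le d),\qquad
f_W(x)=\operatorname{sign}\langle v,h_d\rangle .
\]
Under $\PP$, all weights are independent centered Gaussians. The variance is $1/D$
in $W_1$ and $1/k$ in $W_2,\dots,W_d$ and $v$.
\end{assumption*}

We use three scales,
\[
\omega=k^{1/100},\qquad g=k^{c_0},\qquad T=\lceil40k\log g\rceil ,
\]
so that $e^{-T/2k}\le g^{-20}$. We write $a\lesssim b$ if $a\le k^Cb$ for an absolute
exponent $C$ that does not depend on $c_0$, and $O_*(b)$ for a term of norm
$\lesssim b$. Only finitely many such exponents occur, and $c_0$ is an absolute
constant much larger than all of them. Other constants $c,C$ may depend on $c_0$, and
$k$ is assumed larger than a constant. Unmarked norms are Euclidean or operator
norms, and $\sigma_j$ is the $j$-th largest singular value. An \emph{$N$-frame} is a
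$k\times N$ matrix with orthonormal columns.

Within a run of consecutive square layers, we number the matrices from $1$ and put
$P_{l,j}=W_l\cdots W_{j+1}$, with $P_{j,j}=I$. Orthogonal matrices act on the run by
\begin{equation}\label{eq:action}
W_l\longmapsto O_lW_lO_{l-1}^\top .
\end{equation}
This action preserves $\PP$ and sends $P_{l,j}$ to $O_lP_{l,j}O_j^\top$. We call a
run of $T$ layers an \emph{$(N,\gamma)$-block} if there is an $N$-frame $U$ such
that, for all $0\le j\le l\le T$,
\begin{align}
\|P_{l,j}\|_F&\le\omega^3\sqrt k\,\gamma^{(l-j)/T},\tag{B1}\label{B1}\\
\|(I-UU^\top)P_{T,j}\|&\le k\,e^{-(T-j)/2k},\tag{B2}\label{B2}\\
\sigma_N(U^\top P_{T,0})&\ge\omega^{-3}\sqrt k\,\gamma.\tag{B3}\label{B3}
\end{align}
Thus a block carries $N$ directions with gain $\gamma$, up to a fixed power of $k$,
and nearly annihilates the rest. Being a block depends only on the orbit
under~\eqref{eq:action}.

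\begin{proposition}[Volume of a narrow channel]\label{p:block}
Let $250\le N\le k^{1/1000}$ and $g^{-3}\le\gamma\le g^3$. A run of $T$ layers is an
$(N,\gamma)$-block with probability at least $k^{-CN^3}$.
\end{proposition}

The proof changes the law of a Gram matrix and leaves the law along its rotation
orbit uniform. The within-orbit term in the decomposition
of~\cite[Proposition~2]{aa} is then zero, and the remaining cost is $O(N^3/k)$ per
layer. To transfer this linear statement to the network, we need to control the
activation on small signals. Below, $z^{\odot3}$ is the coordinatewise cube.

\begin{proposition}[Small signals]\label{p:taylor}
Consider a run of $L$ layers with input $h$ and output $h_L$. Suppose that
$\|P_{l,j}\|\le\Lambda_j\gamma_l/\gamma_j$ for $j\le l$, where $\gamma_0=1$,
$\gamma_j>0$ and $\Lambda_j\ge1$. Put $\Theta=\sum_{j=0}^L\Lambda_j\gamma_j^2$. If
$8\Lambda_0^2\Theta\|h\|^2\le1$, then
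\begin{align}
\|h_L-P_{L,0}h\|&\le8\Lambda_0^3\Theta\gamma_L\|h\|^3,\label{eq:t3}\\
\Bigl\|h_L-P_{L,0}h+\frac13\sum_{j=1}^LP_{L,j}(P_{j,0}h)^{\odot3}\Bigr\|
&\le64\Lambda_0^5\Theta^2\gamma_L\|h\|^5.\label{eq:t5}
\end{align}
\end{proposition}

The first estimate lets a block carry information. The second identifies the term
that breaks the symmetry, which the next section turns into a gate.

\section{Circuit priors}

The \emph{state} of a hidden layer is its map $h:\mathcal X\to\R^k$. We say that the
state \emph{stores} $u:\mathcal X\to\R^w$ if, for some $w$-frame $U$,
\[
\|h(x)-g^{-2}Uu(x)\|\le g^{-5}\qquad\text{for all }x\in\mathcal X .
\]
The frame is arbitrary, so storage is also a property of a rotation orbit.
Propositions~\ref{p:select}--\ref{p:load} assume $w\ge\max(D,250)$ and
$k\ge Cw^{3000}$. All bounds on states hold simultaneously for every $x$. When a
state is given, probabilities refer to the layers that follow it.

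\begin{proposition}[Linear selection]\label{p:select}
Suppose that $h(x)=F\varphi(x)+O_*(g^{-5})$, where $F\in\R^{k\times N}$, $N\le k$,
and
\[
\|\varphi(x)\|\lesssim1,\qquad g^{-4}\lesssim\smin(F)\le\|F\|\lesssim g^{-2}.
\]
Let $M\in\R^{w\times N}$ satisfy $\|M\|\lesssim1$. With probability at least
$k^{-C(w^3+wN)}$, the state $2T+2$ layers later stores a map $u$ with
$\|u(x)-M\varphi(x)\|\le g^{-1/2}$.
\end{proposition}

To obtain nonlinear features, we raise the amplitude of a stored vector and lower it
again. The cubic monomials created near the peak are then much larger than those
created afterward, so they can be selected reliably.

\begin{proposition}[Cubic gates]\label{p:gate}
Let each coordinate of $p:\R^w\to\R^w$ be a combination of monomials of degrees one
and three, with coefficients in $[-2,2]$. Suppose that the state stores
$u:\mathcal X\to[-2,2]^w$. With probability at least $k^{-Cw^9}$, the state $4T+5$
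layers later stores a map $u'$ with $\|u'(x)-p(u(x))\|\le g^{-1/2}$.
\end{proposition}

It remains to handle the two ends of the network. The first layers have
pre-activations of order one, so Proposition~\ref{p:taylor} does not apply to them.
There we average the activation along the orbit~\eqref{eq:action}. At the other end,
the answer must survive an unlimited number of uncontrolled layers.

\begin{proposition}[Loading the input]\label{p:load}
Put $x_i=1$ for $D<i\le w$. With probability at least $k^{-Cw^6}$, the state after
the first $\lfloor k/\omega\rfloor+3T+2$ layers stores a map $u$ with
$g^{-1/4}\le x_iu_i(x)\le1$ for all $i\le w$.
\end{proposition}

\begin{proposition}[Surplus depth]\label{p:tail}
Let $k\ge C$ and $f:\mathcal X\to\{\pm1\}$. Suppose that
$\|g^2h(x)-t(x)e\|\le g^{-1/3}$, where $e$ is a unit vector and
$1/2\le f(x)t(x)\le2$. Whatever the number of remaining layers, $f_W=f$ with
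probability at least $1/3$.
\end{proposition}

These statements combine into our main result.

\begin{theorem}[Circuit prior]\label{t:main}
There is an absolute constant $C$ with the following property. Let
$f:\mathcal X\to\{\pm1\}$ have a circuit of size $s$. For every $k\ge Cs$ and every
$d\ge Csk\log^2k$,
\[
\PP(f_W=f)\ge\exp\bigl(-s^C\log^2k\bigr).
\]
If $k\ge Cs^{3000}$, the bound improves to $\exp(-Cs^{10}\log^2k)$.
\end{theorem}

\subsection{Case study: Guess and Check}

Let $S$ consist of $n$ independent inputs from an arbitrary distribution on
$\mathcal X$, labeled by $f$. Guess and Check returns a draw from $\QQ_S$, the prior
conditioned on fitting $S$.

\begin{corollary*}
Under the hypotheses of Theorem~\ref{t:main}, every sample satisfies
$\KL(\QQ_S\Vert\PP)\le s^C\log^2k$. If $\varepsilon,\delta\in(0,1)$ and
\[
n\ge\frac{s^C\log^2k+\log(1/\delta)}{\varepsilon},
\]
then, with probability at least $1-\delta$ over $S$ and $W\sim\QQ_S$, the population
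error of $f_W$ is at most $\varepsilon$.
\end{corollary*}

The teacher need not share the architecture or the activation of the student. A ReLU
teacher with $m$ neurons and $b$-bit weights has a circuit of size polynomial in $m$,
$b$ and $D$. A threshold teacher with arbitrary real weights has one of size
polynomial in $m$ and $D$, since a threshold gate with $r$ Boolean inputs can be
given integer weights of $O(r\log r)$ bits~\cite{muroga}. Every parity has size
$O(D)$. For all these teachers, the sample complexity remains polynomial even if the
width of the student is exponential in the size of the teacher and its depth tends
to infinity.

\section{Conclusion}

A sufficiently deep Gaussian tanh network gives every function a volume controlled
by its circuit size, and so its typical interpolators generalize. The volume we
exhibit comes from parameters in which the computation is spread over all neurons and
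its orientation changes at every layer. Passing to the quotient is what allows these
parameters to be counted together.

The result concerns sample complexity and gives no efficient sampler. The exponents
in $s$ are large and have not been optimized. The proof uses Boolean inputs, the
variance $1/k$, the absence of biases after the first layer, and the smoothness of
tanh. It does not cover ReLU students, and it does not show that a depth of order $k$
is necessary.

\section*{Data and Code Availability}
This work is theoretical and uses no data or code.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

We prove the statements in their order of appearance, using five standard facts.

\begin{itemize}
\item[(F1)] A centered Gaussian vector $\eta$ satisfies
$\|\eta\|^2\le\omega\E\|\eta\|^2$ except with probability $Ce^{-c\omega}$. If $\zeta$
is a uniform unit vector in a subspace of $\R^k$ of dimension at least $k-1$, and $M$
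is fixed, then $\|M\zeta\|\le\sqrt{\omega/k}\,\|M\|_F$ except with probability
$Ce^{-c\omega}$.
\item[(F2)] If $X$ is an $n\times n$ standard Gaussian matrix and $Y$ is fixed, then
$\smin(X+Y)\ge1/k$ except with probability $n^{3/2}/k$. Indeed, each column is within
$t$ of the span of the others with probability at most $t$, and $\smin$ is at least
$n^{-1/2}$ times the smallest of these distances.
\item[(F3)] Let $\|A\|,\|B\|\lesssim1$, and let $\Pi$ project orthogonally off the
range of $A$. If $\smin(A)\gtrsim1$ and $\smin(\Pi B)\gtrsim1$, then
$\smin([A,B])\gtrsim1$. This follows by inverting the block triangular QR factor.
\item[(F4)] If a martingale in a Hilbert space starts at zero and has $T$ increments
of norm at most $\beta$, its maximal norm exceeds $t\beta\sqrt T$ with probability at
most $2e^{-t^2/2}$~\cite{pinelis}.
\item[(F5)] Let $V$ be a uniform $N$-frame and $J=\sqrt{k/N}\,V^\top$. For fixed
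$a,b$ and $0<t<1$, we have
$|\langle Ja,Jb\rangle-\langle a,b\rangle|\le t\|a\|\|b\|$ except with probability
$4e^{-cNt^2}$. This is the Johnson--Lindenstrauss estimate~\cite{dasgupta} with
polarization.
\end{itemize}

For an $(N,\gamma)$-block, \eqref{B1} and~\eqref{B3} give a factorization
\begin{equation}\label{eq:HV}
U^\top P_{T,0}=HV^\top,\qquad \|H\|\le\omega^3\sqrt k\,\gamma,\qquad
\|H^{-1}\|\le\frac{\omega^3}{\sqrt k\,\gamma},
\end{equation}
where $V$ is an $N$-frame and $H$ is $N\times N$.

\subsection{Proposition~\ref{p:block}}

Put $\gamma_l=\gamma^{l/T}$, so that $|\log\gamma_1|\le3/(40k)$. Fix an $N$-frame
$E$, and set $Z_l=P_{l,0}E$ and $K_l=Z_l^\top Z_l/\gamma_l^2$. Let $\Pi_l$ project
off the range of $Z_l$, and let $Z_l^+$ be the pseudoinverse. The prior can be
generated as
\begin{equation}\label{eq:split}
W_l=Z_lZ_{l-1}^++G_l\Pi_{l-1}.
\end{equation}
Here, given $Z_{l-1}$, the rows of $Z_l$ are independent
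$\mathcal N(0,\gamma_{l-1}^2K_{l-1}/k)$ vectors. The $G_l$ have independent
$\mathcal N(0,1/k)$ entries and are independent of the whole sequence $(Z_l)$. Define
$\QQ$ by keeping~\eqref{eq:split} and replacing the row covariance by
\[
\gamma_l^2\Sigma_l/k,\qquad \Sigma_l=(1-\theta)K_{l-1}+\theta I,\qquad\theta=10N/k .
\]

\paragraph{The Gram matrix.}
Under $\QQ$, we have $K_l=\Sigma_l^{1/2}S\Sigma_l^{1/2}$, where $kS$ is a standard
Wishart matrix with $k$ degrees of freedom, independent of the past. It satisfies
$\E S=I$ and~\cite{vonrosen}
\[
\E S^{-2}=\frac{k^2(k-1)}{(k-N)(k-N-1)(k-N-3)}\,I\preceq(1+\theta/2)I .
\]
Use $\tr(ABAB)\le\tr(A^2B^2)$ for symmetric matrices, and then the convexity of
$t^{-2}$. Conditionally on the past,
\[
\E\tr K_l^{-2}\le(1+\theta/2)\tr\Sigma_l^{-2}
\le(1-\theta/2)\tr K_{l-1}^{-2}+2\theta N,
\qquad
\E\tr K_l\le\tr K_{l-1}+\theta N .
\]
Hence $\E_\QQ\tr K_l^{-2}\le4N$ for every $l$. Moreover,
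$\tr K_l+\tr K_l^{-2}+3\theta N(T-l)$ is a nonnegative supermartingale with initial
value $O(N^2\log k)=o(\omega)$. With $\QQ$-probability $1-o(1)$ it never exceeds
$\omega$, and then
\begin{equation}\label{eq:Z}
\|Z_lZ_j^+\|\le\omega\gamma_{l-j}\quad(j\le l),\qquad\smin(Z_T)\ge\gamma/\omega .
\end{equation}

\paragraph{The divergence.}
Let $\kappa_i$ be the eigenvalues of $K_{l-1}$ and put
$y_i=\gamma_1^2(1-\theta+\theta/\kappa_i)\ge1/2$. The conditional divergence at layer
$l$ is
\[
\frac k2\sum_i(y_i-1-\log y_i)\le\frac k2\sum_i(y_i-1)^2
\le Ck\theta^2\bigl(N+\tr K_{l-1}^{-2}\bigr).
\]
The chain rule gives $\KL(\QQ\Vert\PP)\le CN^3T/k\le CN^3\log k$.

\paragraph{The other directions.}
Condition on a sequence $(Z_l)$ satisfying~\eqref{eq:Z}. Fix $j$ and a coordinate
vector $e$, and put $b_j=\Pi_je$ and $b_i=\Pi_iG_ib_{i-1}$ for $i>j$. Induction
using~\eqref{eq:split} gives
\begin{equation}\label{eq:tri}
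P_{l,j}e=Z_lZ_j^+e+\sum_{i=j+1}^lZ_lZ_i^+G_ib_{i-1}+b_l .
\end{equation}
At each step, $\|b_i\|^2$ is multiplied by an independent $\chi^2_{k-N}/k$ variable.
Its moment of order $250$ is $\prod_{a=0}^{249}(1+(2a-N)/k)\le e^{-250/k}$. By
Markov's inequality,
\[
\|b_i\|\le\omega e^{-(i-j)/2k}\le\omega\gamma_{i-j}
\]
except with probability $\omega^{-500}=k^{-5}$. There are $O(k^3\log^2k)$ choices of
$e,i,j$, so these bounds hold together with probability $1-o(1)$. If $U$ spans the
range of $Z_T$, then $(I-UU^\top)P_{T,j}e=b_T$, which proves~\eqref{B2}.

Given $b_{i-1}$, the component of $G_ib_{i-1}$ in the range of $Z_i$ is independent
of $b_i$. Given all the $b_i$, the sum in~\eqref{eq:tri} is therefore a centered
Gaussian vector. Its mean square is at most $2\omega^4\gamma_{l-j}^2NT/k$, and
$NT/k=o(\omega)$. By (F1) and a union bound, $\|P_{l,j}e\|\le\omega^3\gamma_{l-j}$
for all $e,j,l$ with probability $1-o(1)$. This proves~\eqref{B1}.

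\paragraph{Return to the prior.}
Let $\mathcal A$ be the event that \eqref{B1}, \eqref{B2} and~\eqref{eq:Z} hold. We
have $\QQ(\mathcal A)\ge1/2$, and data processing gives
$\QQ(\mathcal A)\log(1/\PP(\mathcal A))\le\KL(\QQ\Vert\PP)+\log2$. Thus
$\PP(\mathcal A)\ge k^{-CN^3}$.

Write $P=P_{T,0}$. Under $\PP$, the frame $V_0$ of its first $N$ right singular
vectors is uniform. By (F1), $\|V_0^\top E\|\le\omega/\sqrt k$ except with
probability $CNe^{-c\omega}$, which is less than $\PP(\mathcal A)/2$. Choose a unit
vector $y$ such that $Ey$ is orthogonal to the first $N-1$ columns of $V_0$. On the
remaining part of $\mathcal A$,
\[
\gamma/\omega\le\|PEy\|\le\sigma_N(P)\,\omega/\sqrt k+\sigma_{N+1}(P).
\]
By~\eqref{B2}, $\sigma_{N+1}(P)\le kg^{-20}$ and
$\sigma_N(U^\top P)\ge\sigma_N(P)-kg^{-20}$. This proves~\eqref{B3}.\qed

\subsection{Proposition~\ref{p:taylor}}

Let $z_l$ be the pre-activation of layer $l$ and put $\rho(z)=\tanh z-z$. Then
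$\|\rho(z)\|\le\|z\|^3$ and $\|\rho(z)+z^{\odot3}/3\|\le\|z\|^5$. We have
\[
z_l=P_{l,0}h+\sum_{1\le j<l}P_{l,j}\rho(z_j),\qquad
h_L=P_{L,0}h+\sum_{j=1}^LP_{L,j}\rho(z_j).
\]
If $\|z_j\|\le2\Lambda_0\gamma_j\|h\|$ for $j<l$, then
\[
\|z_l-P_{l,0}h\|\le8\Lambda_0^3\Theta\gamma_l\|h\|^3\le\Lambda_0\gamma_l\|h\| .
\]
By induction, both bounds hold for every $l$, and the same sum gives~\eqref{eq:t3}.
Since $\gamma_j^2\le\Theta$,
\[
\bigl\|\rho(z_j)+\tfrac13(P_{j,0}h)^{\odot3}\bigr\|
\le\|z_j\|^5+(2\Lambda_0\gamma_j\|h\|)^2\|z_j-P_{j,0}h\|
\le64\Lambda_0^5\Theta\gamma_j^3\|h\|^5 .
\]
Multiplying by $\Lambda_j\gamma_L/\gamma_j$ and summing gives~\eqref{eq:t5}.\qed

\subsection{Proposition~\ref{p:select}}

Consider one layer $W$ followed by a fixed $(w,\gamma)$-block with product $P$ and
frame $U$. Let $F_0\in\R^{k\times n}$ have rank $n$ and norm at most $1$. Let
$Y\in\R^{w\times n}$ satisfy $\|Y\|_F\le\gamma\,\smin(F_0)/\omega^3$. We claim that,
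with probability at least $k^{-Cwn}$,
\begin{equation}\label{eq:hit}
\|W\|\le k,\qquad\|U^\top PWF_0-Y\|\le g^{-10}.
\end{equation}
Write $F_0=ER$ with $E$ a frame, and use~\eqref{eq:HV}. The matrix
$X=\sqrt k\,V^\top WE$ is standard Gaussian, and $U^\top PWF_0=HXR/\sqrt k$. It
suffices that $X$ lie within $g^{-20}$ of $\sqrt k\,H^{-1}YR^{-1}$. This center has
Frobenius norm at most $1$, so the event has probability at least $k^{-Cwn}$. The
remaining component of $W$ is independent of $X$ and has Frobenius norm at most
$2\sqrt k$ with probability at least $3/4$. The claim follows.

Apply the claim with $\gamma=1$, $F_0=F$ and $Y=\mu M$. It is admissible for some
$\mu$ with $g^{-4}\lesssim\mu\le g^{-4}$. Proposition~\ref{p:taylor} applies with
$\Lambda_j,\Theta\lesssim1$ and $\|h\|\lesssim g^{-2}$. Together with~\eqref{B2}, it
shows that the new state is
\[
h'=PWh+O_*(g^{-6})=\mu UM\varphi+O_*(g^{-5}).
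\]
Apply the claim again, to the next $T+1$ layers, with $F_0=\mu U$, $Y=g^{-2}I_w$ and
$\gamma=\omega^3\sqrt w\,g^{-2}/\mu$. Then $g^2\le\gamma\lesssim g^2$. Now
$\Theta\lesssim g^4$ and $\|h'\|\lesssim g^{-4}$, so the final state is
$h''=P'W'h'+O_*(g^{-6})$. By~\eqref{B2}, its distance from the range of the new frame
$U'$ is $O_*(g^{-6})$, hence at most $g^{-5}$. It therefore stores
$u=g^2U'^\top h''$. By~\eqref{eq:hit} and $\|P'W'\|\lesssim g^2$, we have
$u=M\varphi+O_*(g^{-1})$. Proposition~\ref{p:block} supplies the two blocks, and
multiplying the probabilities completes the proof.\qed

\subsection{Proposition~\ref{p:gate}}

Let $\varphi_3(u)$ list the cubic monomials of $u$. Put $\varphi=(u,\varphi_3(u))$,
of dimension $N=w+\binom{w+2}3$. Use, in this order, a layer $W_a$, a $(w,g)$-block,
two layers $W_b$ and $W_c$, and an $(N,1/g)$-block. The two blocks occur with
probability at least $k^{-CN^3}$. Fix them, with products $P_1$ and $P_2$. Each event
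required below has probability $1-o(1)$ over $W_a,W_b,W_c$. The first is that these
three matrices have norm at most $k$.

Proposition~\ref{p:taylor} applies with a profile $\gamma_l$ that rises from $1$ to
$g$ and returns to $1$. Thus $\Lambda_j\lesssim1$ and $\Theta\lesssim g^2$. The input
is $g^{-2}Uu+O_*(g^{-5})$, so~\eqref{eq:t5} shows that the output is
\begin{equation}\label{eq:jet}
g^{-2}Au+g^{-6}B\varphi_3(u)+O_*(g^{-5}),\qquad\|A\|\lesssim1,\quad\|B\|\lesssim g^2.
\end{equation}
The coefficients are obtained from $(U,0)$ by applying, at each layer $W$,
\begin{equation}\label{eq:rec}
(A,B)\longmapsto\bigl(WA,\;WB-\tfrac13(WA)^{(3)}\bigr),
\qquad\text{where }Y^{(3)}\varphi_3(u)=(Yu)^{\odot3}.
\end{equation}
We show that $\smin([A,B/g^2])\gtrsim1$.

\paragraph{Before the peak.}
Let $(A_0,B_0)$ be the coefficients after the first block. Then $\|A_0\|\lesssim g$,
$\|B_0\|\lesssim g^3$ and $A_0=P_1W_aU$. By~\eqref{eq:HV} and (F2),
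$\smin(A_0)\gtrsim g$.

\paragraph{At the peak.}
Write $A_0=E_1R$ with $E_1$ a frame. Extend it to a frame $[E_1,E_2]$, with at most
$N$ columns, whose range contains that of $B_0$. The matrix
$[X_1,X_2]=\sqrt k\,W_b[E_1,E_2]$ is standard Gaussian. In terms of the orthonormal
Hermite polynomials $\mathrm{He}_\beta$ on $\R^w$,
\[
\langle\eta,t\rangle^3=\sum_{|\beta|=3}\frac{6}{\sqrt{\beta!}}\,
\mathrm{He}_\beta(\eta)\,t^\beta+3\|t\|^2\langle\eta,t\rangle .
\]
Let $X_3$ have one column for each $|\beta|=3$, containing the values of
$\mathrm{He}_\beta$ on the rows of $X_1$. Taking $t=Ru$, the coefficients after $W_b$
are
\[
A_1=k^{-1/2}X_1R,\qquad B_1=-\tfrac13k^{-3/2}X_3R_3+[X_1,X_2]Y_0
\]
for some matrix $Y_0$. Up to diagonal factors bounded above and below by constants,
$R_3$ is the third symmetric power of $R$. Hence $\smin(R_3)\gtrsim g^3$.

The rows of $X=[X_1,X_2,X_3]$ are independent and have identity second moment, and
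their entries have bounded fourth moments. Thus $\E\|X^\top X/k-I\|_F^2\le CN^2/k$,
and $\smin(X)\ge\sqrt k/2$ with probability $1-o(1)$. In that case
$\smin(A_1)\gtrsim g$, and the projection of $B_1$ off the range of $[X_1,X_2]$ has
smallest singular value $\gtrsim g^3$. By (F3), the QR factorization
\[
[A_1/g,\;B_1/g^3]=[E_1',E_2']R'
\]
has $\smin(R')\gtrsim1$.

\paragraph{After the peak.}
By~\eqref{eq:rec},
\[
[A,\;B/g^2]=gP_2W_c[E_1',E_2']R'+[0,Y],\qquad\|Y\|\lesssim1 .
\]
The matrix $Y$ collects the cubic terms created at $W_c$ and later. It depends on
$W_c$ only through $W_cE_1'$. Let $U_2,H_2,V_2$ be the factors~\eqref{eq:HV} of the
second block. Multiply on the left by $\sqrt k\,g^{-1}H_2^{-1}U_2^\top$ and on the
right by the upper triangular matrix $R'^{-1}$. Both have norm $\lesssim1$. The result
is
\[
[X_1',\;X_2'+Y'],\qquad[X_1',X_2']=\sqrt k\,V_2^\top W_c[E_1',E_2'],
\qquad\|Y'\|\lesssim1 .
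\]
Fact (F2), applied to a square submatrix, gives $\smin(X_1')\gtrsim1$. Given
$W_cE_1'$, both $X_1'$ and $Y'$ are fixed and $X_2'$ is standard Gaussian. The
projection of $X_2'+Y'$ off the range of $X_1'$ is then a shifted square Gaussian
matrix. Facts (F2) and (F3) yield $\smin([A,B/g^2])\gtrsim1$.

Consequently $F=[g^{-2}A,\,g^{-6}B]$ in~\eqref{eq:jet} satisfies the hypotheses of
Proposition~\ref{p:select}. Apply it with $M$ the coefficient matrix of $p$. The total
number of layers is $(2T+3)+(2T+2)$, and the probability is at least
$k^{-CN^3}\ge k^{-Cw^9}$.\qed

\subsection{Proposition~\ref{p:load}}

For $z\ne0$, write $\tanh z=a(z+n)$ with $n\perp z$. Then
\begin{equation}\label{eq:an}
0<a\le1,\qquad\max\{(1-a)\|z\|,\;a\|n\|\}\le\|\tanh z-z\|\le\tfrac13\|z^{\odot3}\|.
\end{equation}
For $z=0$, put $a=1$ and $n=0$. Along a trajectory, put $\alpha_l=a_1\cdots a_l$ and
define $\tilde h_l=h_l/\alpha_l$, $\tilde z_l=z_l/\alpha_{l-1}$ and
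$\tilde n_l=n_l/\alpha_{l-1}$. Then $\tilde z_l=W_l\tilde h_{l-1}$ and
$\tilde h_l=\tilde z_l+\tilde n_l$.

\paragraph{The first layers.}
Let $L=\lfloor k/\omega\rfloor$. We claim that, with probability $1-o(1)$, there are
unit vectors $p_1,\dots,p_D$ such that, for all $x$ and $i$,
\begin{equation}\label{eq:margin}
1\lesssim\|h_L(x)\|\le\omega,\qquad
x_i\langle p_i,h_L(x)\rangle\ge c\|h_L(x)\|/\sqrt D .
\end{equation}
Rescale $W_1$ to variance $1/k$ and the input to $h_0=\sqrt{k/D}\,x$. Fix $x$ and
$i$. Put $r_l=W_l\cdots W_1e_i$, and let $r_l^\perp$ be its component orthogonal to
$h_l$. The vectors
\[
\eta_l=\sqrt k\,W_lh_{l-1}/\|h_{l-1}\|,\qquad
\eta_l'=\sqrt k\,W_lr_{l-1}^\perp/\|r_{l-1}^\perp\|
\]
are independent standard Gaussians, and the trajectory $(h_l)$ depends only on
$(\eta_l)$. Put $\xi_l=\|\eta_l\|/\sqrt k$. Except with probability
$Ck^2e^{-c\omega}$, we have for all $j\le l\le L$
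\begin{equation}\label{eq:good}
\tfrac12\le\xi_{j+1}\cdots\xi_l\le2,\qquad\|\eta_l\|_6^6\le20k,\qquad
\tfrac12\le\|r_l\|\le2 .
\end{equation}
The first and third bounds follow from Chernoff's method and
$\E\xi_l^t\le e^{Ct^2/k}$ for $1\le|t|\le k/2$. The second is Gaussian concentration
of the $\ell_6$ norm.

Let $q_l=\|h_l\|^2/k\le1$. The inequality $\tanh^2t\le t^2/(1+2t^2/3)$ and concavity
give $1/q_l\ge\xi_l^{-2}/q_{l-1}+2/3$. Hence $q_l\le6/(l+1)$, and in particular
$\|h_L\|\le\omega$. Since $z_l=\sqrt{q_{l-1}}\,\eta_l$, the sixth-moment bound shows
that coordinates bounded by a constant carry half of $\|z_l\|^2$. Thus $a_l\ge c$.
Now~\eqref{eq:an} gives $1-a_l\le C/l$ and $\|n_l\|/\|z_l\|\le C/l$. It follows that
$\alpha_L\gtrsim1$ and
\[
\|\tilde h_l\|=\sqrt k\prod_{j\le l}\xi_j\bigl(1+\|n_j\|^2/\|z_j\|^2\bigr)^{1/2}
\in[\sqrt k/2,\;C\sqrt k] .
\]
For $m_l=\langle r_l,\tilde h_l\rangle$, we have $m_0=x_i\sqrt{k/D}$ and
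\[
m_l=\xi_l^2m_{l-1}+k^{-1/2}\|r_{l-1}^\perp\|\,\langle\eta_l',\tilde h_l\rangle .
\]
Condition on a sequence $(\eta_l)$ satisfying the first two bounds
in~\eqref{eq:good}, and stop when $\|r_l\|>2$. Then $m_l/(\xi_1\cdots\xi_l)^2$ is a
martingale whose increments are conditionally Gaussian with variance at most $C$. At
time $L$ it differs from $m_0$ by at most $|m_0|/2$, except with probability
$2e^{-c\omega/D}$. Because $D^2=o(\omega)$, a union bound over $x$ and $i$
proves~\eqref{eq:margin} with $p_i=r_L/\|r_L\|$.

\paragraph{Averaging along an orbit.}
Let $N=C_1D^2$, with $C_1$ a large integer constant. Condition the next $T$ layers to
form an $(N,\gamma)$-block with $\gamma=g^{-2}$, and put $\gamma_l=\gamma^{l/T}$. This
event has probability at least $k^{-CD^6}$. The conditional law is invariant
under~\eqref{eq:action}. We may therefore fix a block $(W_l)$ and use the weights
$O_lW_lO_{l-1}^\top$, where $O_0,\dots,O_T$ are independent Haar matrices.

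Fix $x$ and write $h=h_L(x)$. In rotated coordinates the trajectory is
\[
y_0=O_0^\top h,\qquad z_j=W_jy_{j-1},\qquad
y_j=O_j^\top\tanh(O_jz_j)=a_j(z_j+n_j).
\]
Given $O_0,\dots,O_{j-1}$ and $O_jz_j$, the direction of $n_j$ is uniform in
$z_j^\perp$. Restart the products $\alpha_l$ at this block and put
$\tilde y_l=y_l/\alpha_l$. Then
\begin{equation}\label{eq:kick}
\tilde y_l=P_{l,0}y_0+\sum_{j=1}^lP_{l,j}\tilde n_j,
\end{equation}
and $\tilde z_l$ is the same sum without its last term. Each summand is conditionally
symmetric. Replacing it by zero when its norm exceeds
$\beta_l=\omega^{19}\gamma_l\|h\|/k$ therefore leaves a martingale difference sequence
in $j$. By (F1), (F4) and~\eqref{B1}, with probability $1-o(1)$, for all $x$ and
$j\le l$,
\[
\|P_{l,0}y_0\|\le\omega^{7/2}\gamma_l\|h\|,\qquad
\|O_jz_j\|_\infty\le\sqrt{\omega/k}\,\|z_j\|,\qquad
\|P_{l,j}\tilde n_j\|\le\omega^{7/2}\gamma_{l-j}\|\tilde n_j\|,
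\]
and all partial sums of the truncated sequence have norm at most
$\beta_l\sqrt{\omega T}\le\omega^{-30}\gamma_l\|h\|$.

On this event we prove $\|\tilde z_l\|\le\omega^4\gamma_l\|h\|$ by induction. If the
bound holds at $j$, then $\|O_jz_j\|_\infty^2\le\omega^{11}\gamma_j^2/k$.
By~\eqref{eq:an}, $\|\tilde n_j\|\le\omega^{15}\gamma_j^3\|h\|/k$, and so
$\|P_{l,j}\tilde n_j\|\le\beta_l$. Thus no summand with $j<l$ is truncated,
and~\eqref{eq:kick} gives the bound at $l$. We conclude that
\begin{equation}\label{eq:lin}
\|\tilde y_T-P_{T,0}y_0\|\le\omega^{-30}\gamma\|h\| .
\end{equation}
These estimates also give $a_j^{-2}\le1+\|z_j\|^2$, or equivalently
$\alpha_j^{-2}\le\alpha_{j-1}^{-2}+\|\tilde z_j\|^2$. Hence $\alpha_T\gtrsim1$.
Finally, $e^{-(T-j)/2k}\le\gamma_{T-j}^3$, so \eqref{B2} and~\eqref{eq:kick} give
$\|(I-UU^\top)\tilde y_T\|\lesssim\gamma^3$. The state after the block is therefore
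\[
O_Ty_T=g^{-2}O_TU\varphi(x)+O_*(g^{-6}),\qquad
\varphi(x)=g^2U^\top y_T,\qquad\|\varphi(x)\|\lesssim1 .
\]

\paragraph{Reading the coordinates.}
Use~\eqref{eq:HV} and put $J=\sqrt{k/N}\,V^\top O_0^\top$. By~\eqref{eq:lin},
\[
\bigl\|\sqrt{k/N}\,H^{-1}U^\top\tilde y_T-Jh\bigr\|\le\omega^{-27}\|h\| .
\]
If $C_1$ is large, then (F5), \eqref{eq:margin} and a union bound show that, with
probability at least $9/10$, $\|Jp_i\|\le2$ and
$x_i\langle Jp_i,Jh\rangle\ge c\|h\|/(2\sqrt D)$ for all $x$ and $i$. Put $p_i=p_1$
for $D<i\le w$, and let $M$ have rows $g^{-2}\sqrt{k/N}\,(Jp_i)^\top H^{-1}$. Then
$\|M\|\lesssim1$ and
\[
x_i(M\varphi(x))_i\ge\alpha_T\|h\|\Bigl(\frac c{2\sqrt D}-2\omega^{-27}\Bigr)\gtrsim1 .
\]
Divide $M$ by a fixed power of $k$ so that these numbers are at most $1/2$.
Proposition~\ref{p:select} now gives the required state.\qed

\subsection{Proposition~\ref{p:tail}}

Number the remaining layers $1,\dots,L$. Put $\gamma_l=\|P_{l,0}e\|$,
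$e_l=P_{l,0}e/\gamma_l$ and $\Lambda_j=\max_{l\ge j}\|P_{l,j}\|\gamma_j/\gamma_l$.
For independent chi variables, the bound $(\log\Gamma)''(t)\ge1/t$ gives
\[
\Bigl(\frac{\E\chi_k}{\sqrt k}\Bigr)^2
=\frac{\Gamma(\frac k2+\frac12)^2}{\Gamma(\frac k2)\Gamma(\frac k2+1)}\le e^{-1/4k},
\qquad
\E\Bigl(\frac{\chi_{k-1}}{\chi_k}\Bigr)^{1/2}
=\frac{\Gamma(\frac k2-\frac14)^2}{\Gamma(\frac k2-\frac12)\Gamma(\frac k2)}
\le e^{-1/8k}.
\]
In particular, $\E\gamma_j\le e^{-j/8k}$. Fix $j$ and a coordinate vector $y$, and let
$b_l$ be the component of $P_{l,j}y$ orthogonal to $e_l$. The triangle inequality at
each layer yields
\[
\|P_{l,j}y\|\frac{\gamma_j}{\gamma_l}
\le1+\sum_{i>j}\|W_ib_{i-1}\|\frac{\gamma_j}{\gamma_i}.
\]
Given the first $j$ layers, term $i$ is $\|b_j\|\le1$ times a product of $i-j-1$
independent ratios $\chi_{k-1}/\chi_k$ and one ratio $\chi_k'/\chi_k$. Its square root
has mean at most $Ce^{-(i-j)/8k}$. Summing over $i$ and $y$, and using subadditivity of
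the square root, bounds the conditional mean of $\Lambda_j^{1/2}$ by $Ck^2$. Therefore
\[
\E\Theta^{1/2}\le\sum_{j\ge0}\E\bigl[\gamma_j\Lambda_j^{1/2}\bigr]\le Ck^3,
\]
uniformly in $L$. With probability $1-o(1)$, we have $\Lambda_0\le\Theta\le k^7$.
Proposition~\ref{p:taylor} then gives, for all $x$,
\[
h_L(x)=g^{-2}\gamma_L\bigl(t(x)e_L+O_*(g^{-1/3})\bigr).
\]
The readout satisfies $\langle v,e_L\rangle\ge\|v\|/k$ with probability $1/2-o(1)$.
When both events hold, $f_W=f$.\qed

\subsection{Theorem~\ref{t:main}}

Suppose first that $k\ge Cs^{3000}$. Put $w=\max(s,250)$ and assign one coordinate to
each input and each gate. Load the input by Proposition~\ref{p:load}. Then use
Proposition~\ref{p:gate} to apply $\psi(t)=(3t-t^3)/2$ repeatedly to every coordinate.
We have $\psi(t)\ge11t/8$ on $[0,1/2]$, and on $[1/2,11/10]$,
\[
0\le1-\psi(t)=\tfrac12(1-t)^2(2+t)\le\tfrac45|1-t| .
\]
Each application has error at most $g^{-1/2}$, while the initial magnitudes are at
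least $g^{-1/4}$. After $O(\log k)$ applications, every coordinate is within
$10g^{-1/2}$ of its sign $x_i$.

On $\{\pm1\}^3$, the odd cubic $(a+b+c-abc)/2$ is the majority function. With
$c=\pm u_1$, it computes OR and AND, while NOT is linear. For each gate in turn, apply
the corresponding polynomial in the coordinate of that gate and copy the other
coordinates. This raises the error to $O(g^{-1/2})$. One application of $\psi$
restores the bound $10g^{-1/2}$, because $\psi'(\pm1)=0$. Finally, keep the output
coordinate and set the others to zero. The state now satisfies the hypothesis of
Proposition~\ref{p:tail}.

We have used $O(s+\log k)$ cubic gates and $O((s+\log k)k\log k)$ layers. The stages
occupy disjoint layers, and each bound holds conditionally on every successful outcome
of the earlier stages. Hence
\[
\PP(f_W=f)\ge\tfrac13\,k^{-Cw^6}\,k^{-Cw^9(s+\log k)}\ge\exp(-Cs^{10}\log^2k).
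\]

Suppose now that $Cs\le k\le Cs^{3000}$. Here we can afford to prescribe individual
weights. Use the first layer to copy the inputs with weight $10$. Use one further layer
for each gate, with weights $\pm10$ for negation, majority and copying. Use one last
layer to multiply the output wire by $g^{-2}$. Set all other weights in these layers to
zero. If every weight is within $g^{-4}$ of its prescribed value, the wires stay within
$1/10$ of their Boolean values until the last layer, and Proposition~\ref{p:tail}
applies after it. By the Gaussian density formula, this event has probability at least
$\exp(-Csk^2\log k)\ge\exp(-s^C)$.\qed

\subsection{Corollary}

Let $\mathcal A_S$ be the event that $f_W$ fits $S$, and put $\pi=\PP(f_W=f)$. Since
$\PP(\mathcal A_S)\ge\pi$,
\[
\KL(\QQ_S\Vert\PP)=\log(1/\PP(\mathcal A_S))\le\log(1/\pi).
\]
Let $\mathcal B$ be the set of weights with population error greater than
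$\varepsilon$. Each of them fits $S$ with probability at most $e^{-n\varepsilon}$. By
Fubini's theorem and Theorem~\ref{t:main},
\[
\E_S\QQ_S(\mathcal B)\le\pi^{-1}\E_S\PP(\mathcal B\cap\mathcal A_S)
\le\pi^{-1}e^{-n\varepsilon}\le\delta .
\]
This is the probability that Guess and Check fails.\qed

\end{document}
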